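\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{^{\mathrm t}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\lawv}{\stackrel{\mathrm d}{\longrightarrow}}

\title{\Large\bf A short proof of the limit theorem for the moment estimators of Pearson's quadratic \emph{q}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Afendras found the joint limit law of the moment estimators of Pearson's quadratic, for continuous and for integer-valued distributions. A simpler proof is given here. The two cases share one system of moment equations, which is affine in the parameters and also affine in the moments. Subtracting the population system from the sample system gives the estimation error exactly, and the limit law and its covariance matrix follow without differentiating the estimators. Four entries in the original statement of the discrete case are corrected.
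\end{abstract}

\noindent
{\footnotesize{\sc Mathematics Subject Classification:} 62F12, 62E20.}

\section{Introduction}

Suppose that a random variable (r.v.) $X$ has finite mean $\mu$, and let
\[
q(x)=\delta(x-\mu)^2+\beta(x-\mu)+\gamma .
\]
If $X$ has a density $f$, then $q$ is called its Pearson quadratic when
\begin{equation}\label{cont}
\int_{-\infty}^x(\mu-t)f(t)\,\mathrm dt=q(x)f(x),\qquad x\in\R .
\end{equation}
If $X$ is integer-valued, with mass function $f$, the requirement is
\begin{equation}\label{disc}
\sum_{k\le x}(\mu-k)f(k)=q(x)f(x),\qquad x\in\Z .
\end{equation}
As in \cite{A}, the support is assumed to contain at least three points; otherwise \eqref{disc} does not determine $q$.

\begin{rem}
We treat the two cases together. Under \eqref{cont}, put $h=0$, let $\nu$ be Lebesgue measure and let $\Delta_hg=g'$. Under \eqref{disc}, put $h=1$, let $\nu$ be counting measure on $\Z$ and let $\Delta_hg(x)=g(x+1)-g(x)$.
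\end{rem}

When $\E X^4<\infty$, every polynomial $g$ of degree at most three satisfies the Stein-type covariance identity (see \cite{CP}; cf.\ \cite{S})
\begin{equation}\label{cov}
\E\big[(X-\mu)g(X)\big]=\E\big[q(X)\Delta_hg(X)\big].
\end{equation}
We recall the usual argument. Write
\[
g(X)-g(0)=\int\Delta_hg(x)\big(\ind_{\{x<X\}}-\ind_{\{x<0\}}\big)\,\mathrm d\nu(x).
\]
The integral of the absolute value is at most $C(1+|X|^3)$, so we may multiply by $X-\mu$ and take expectations under the integral sign. This gives \eqref{cov}, because $\E(X-\mu)=0$ and $\E[(X-\mu)\ind_{\{x<X\}}]=q(x)f(x)$.

Afendras \cite{A} derived estimators of $(\mu,\delta,\beta,\gamma)\tr$ from \eqref{cov}. His main result, Theorem 3.1 there, states that they are jointly asymptotically normal when $\E X^8<\infty$, and gives the covariance matrix explicitly. His proof solves a separate system in each case and applies the delta method twice. The covariance matrix then requires eighteen partial derivatives of rational functions of the moments.

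The aim of this note is a simpler proof under the same hypotheses. Bernoulli polynomials, used as test functions in \eqref{cov}, produce one system for both cases. Its matrix is a Gram matrix, hence invertible, and one subtraction turns the system into the exact error identity \eqref{key}. The limit law follows from that identity without solving the system. To express the covariance through the moments alone, as in \cite{A}, one product of $3\times3$ matrices replaces the eighteen derivatives. The only limit theorems used are the strong law of large numbers, the central limit theorem and Slutsky's lemma. In the discrete case four of the entries printed in \cite{A} are wrong, and we prove the corrected statement; see Remark \ref{errata}.

Related limit laws for sample moments are due to Pewsey \cite{P} and to Afendras, Papadatos and Piperigou \cite{APP}. Ebner et al.\ \cite{EFGPS} give a general theory of estimators defined by Stein identities, and Fischer \cite{F} a discrete version. That theory rests on an implicit function argument; to apply it here one would still have to check identifiability and invertibility and evaluate a sandwich covariance. The subtraction used below is the classical treatment of the normal equations of least squares. For linear estimating equations in exponential families, see Cobb, Koppstein and Chen \cite{CKC}, where a matrix of moments also appears, and Forbes and Lauritzen \cite{FL}. What this note adds is the common system \eqref{system} and the resulting factorization $H^{-1}L$ of the Jacobian in \cite{A}.

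\section{Moment Estimators}

Assume that $\E X^4<\infty$, and let $X_1,X_2,\dots$ be independent copies of $X$. Put $Y=X-\mu$ and $Y_j=X_j-\mu$, and let a bar denote an average over $j=1,\dots,n$. The central moments are $\mu_k=\E Y^k$ and $m_{k;n}=n^{-1}\sum_{j=1}^n(X_j-\overline X_n)^k$, and we write
\[
\bs m=(\mu_2,\mu_3,\mu_4)\tr,\qquad \bs m_n=(m_{2;n},m_{3;n},m_{4;n})\tr .
\]

With $y=x-\mu$, the operator $\Delta_h$ sends the polynomials
\[
\tfrac13y^3-\tfrac h2y^2+\tfrac h6y,\qquad \tfrac12y^2-\tfrac h2y,\qquad y
\]
to $y^2$, $y$ and $1$. For these three, \eqref{cov} reads
\[
\mu_4\delta+\mu_3\beta+\mu_2\gamma=\tfrac13\mu_4-\tfrac h2\mu_3+\tfrac h6\mu_2,\qquad
\mu_3\delta+\mu_2\beta=\tfrac12\mu_3-\tfrac h2\mu_2,\qquad
\mu_2\delta+\gamma=\mu_2 .
\]
Put $b=\beta+h/2$ and $\bs\theta=(\delta,b,\gamma)\tr$. The equations become
\begin{equation}\label{system}
H(\bs m)\bs\theta=\bs c(\bs m),
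\end{equation}
where, for $\bs x=(x_2,x_3,x_4)\tr$,
\[
H(\bs x)=\begin{pmatrix}x_4&x_3&x_2\\ x_3&x_2&0\\ x_2&0&1\end{pmatrix},\qquad
\bs c(\bs x)=\begin{pmatrix}x_4/3+hx_2/6\\ x_3/2\\ x_2\end{pmatrix}.
\]
The moment estimators are defined by the sample version of this system,
\begin{equation}\label{sample}
H(\bs m_n)\widehat{\bs\theta}_n=\bs c(\bs m_n),\qquad
\widehat{\bs\theta}_n=\big(\widehat\delta_n,\ \widehat\beta_n+h/2,\ \widehat\gamma_n\big)\tr .
\end{equation}

The matrix $H=H(\bs m)$ is the Gram matrix of $Y^2,Y,1$. A nonzero polynomial of degree at most two cannot vanish at three points, so $H$ is positive definite and
\[
\Theta=\det H=\mu_4\mu_2-\mu_3^2-\mu_2^3>0 .
\]
The same applies to the empirical distribution: $H_n=H(\bs m_n)$ has determinant $\widehat\Theta_n>0$ if and only if the sample contains three distinct values. On other samples, give the estimators any fixed value.

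The next statement, which is Theorem 2.1 of \cite{A}, confirms that \eqref{sample} defines the estimators studied there.

\begin{theo}\label{est}
Assume \eqref{cont} or \eqref{disc}, and $\E X^4<\infty$. Whenever the sample contains three distinct values,
\begin{align*}
\widehat\delta_n&=\big(2m_{4;n}m_{2;n}-3m_{3;n}^2-6m_{2;n}^3+hm_{2;n}^2\big)\big/\big(6\widehat\Theta_n\big),\\
\widehat\beta_n&=m_{3;n}\big(m_{4;n}+3m_{2;n}^2-hm_{2;n}\big)\big/\big(6\widehat\Theta_n\big)-h/2,\\
\widehat\gamma_n&=m_{2;n}\big(4m_{4;n}m_{2;n}-3m_{3;n}^2-hm_{2;n}^2\big)\big/\big(6\widehat\Theta_n\big).
\end{align*}
Almost surely (a.s.), this is so for all large $n$, and $(\widehat\delta_n,\widehat\beta_n,\widehat\gamma_n)\to(\delta,\beta,\gamma)$.
\end{theo}

\begin{proof}
Multiplying \eqref{system} by the adjugate matrix
\begin{equation}\label{adj}
\Theta H^{-1}=\begin{pmatrix}
\mu_2&-\mu_3&-\mu_2^2\\
-\mu_3&\mu_4-\mu_2^2&\mu_3\mu_2\\
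-\mu_2^2&\mu_3\mu_2&\mu_4\mu_2-\mu_3^2
\end{pmatrix}
\end{equation}
gives
\begin{equation}\label{sol}
6\Theta\,(\delta,b,\gamma)=(2\Theta-u,\ \mu_3v,\ \mu_2w),
\end{equation}
where
\begin{equation}\label{uvw}
u=\mu_3^2+4\mu_2^3-h\mu_2^2,\qquad v=\mu_4+3\mu_2^2-h\mu_2,\qquad w=4\mu_4\mu_2-3\mu_3^2-h\mu_2^2 .
\end{equation}
With $\bs m_n$ in place of $\bs m$, these are the stated formulas.

For $k=2,3,4$, the binomial theorem and the strong law give
\begin{equation}\label{centre}
m_{k;n}=\overline{Y^k_n}-r_{k;n}\overline Y_n,\qquad
r_{k;n}=\sum_{i=1}^k\binom ki\overline{Y_n^{k-i}}\,\big(-\overline Y_n\big)^{i-1}\longrightarrow k\mu_{k-1}\quad\text{a.s.}
\end{equation}
Hence, a.s., $\bs m_n\to\bs m$, $\widehat\Theta_n\to\Theta>0$ and $\widehat{\bs\theta}_n=H_n^{-1}\bs c(\bs m_n)\to H^{-1}\bs c(\bs m)=\bs\theta$.
\end{proof}

\section{Asymptotic Distribution}

We use the central limit theorem and Slutsky's lemma (see \cite[Chapter 2]{V}) in the following form.
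\medskip

\noindent
{\it If $\bs Z_1,\bs Z_2,\dots$ are independent and identically distributed in $\R^k$, with mean $\bs0$ and covariance matrix $\Sigma$, and if random $k\times k$ matrices $M_n$ converge a.s.\ to a constant matrix $M$, then}
\begin{equation}\label{clt}
\sqrt n\,M_n\overline{\bs Z}_n\lawv N_k(\bs0,M\Sigma M\tr).
\end{equation}

\begin{theo}\label{main}
Assume \eqref{cont} or \eqref{disc}, and $\E X^8<\infty$. Put $\bs q_n=(\overline X_n,\widehat\delta_n,\widehat\beta_n,\widehat\gamma_n)\tr$ and $\bs\omega=(\mu,\delta,\beta,\gamma)\tr$. Then
\[
\sqrt n\,(\bs q_n-\bs\omega)\lawv N_4(\bs0,\mathbb D),\qquad
\mathbb D=(J_\varphi J_\psi)\,\Sigma\,(J_\varphi J_\psi)\tr ,
\]
where $\Sigma=(\mu_{i+j}-\mu_i\mu_j)_{i,j=1}^4$ and
\[
J_\psi=\begin{pmatrix}1&0&0&0\\0&1&0&0\\-3\mu_2&0&1&0\\-4\mu_3&0&0&1\end{pmatrix},\quad
J_\varphi=\begin{pmatrix}1&\bs0\tr\\ \bs0&H^{-1}L\end{pmatrix},\quad
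L=\begin{pmatrix}\frac h6-\gamma&-b&\frac13-\delta\\[.4ex] -b&\frac12-\delta&0\\[.4ex] 1-\delta&0&0\end{pmatrix}.
\]
In terms of the moments alone, with $u,v,w$ as in \eqref{uvw},
\begin{equation}\label{explicit}
6\Theta^2H^{-1}L=\begin{pmatrix}
\mu_3^2v-2\mu_2^2w+h\mu_2\Theta&-2\mu_3\mu_2v&\mu_2u\\[.4ex]
\mu_3\big[2\mu_2w-(\mu_4-\mu_2^2)v-h\Theta\big]&(\Theta+2\mu_3^2)v&-\mu_3u\\[.4ex]
(\Theta+2\mu_2^3)w-\mu_3^2\mu_2v-h\mu_2^2\Theta&2\mu_3\mu_2^2v&-\mu_2^2u
\end{pmatrix}.
\end{equation}
\end{theo}

\begin{proof}
Keep $\bs\theta$ at its true value and collect the coefficients of $x_2,x_3,x_4$:
\[
\bs c(\bs x)-H(\bs x)\bs\theta=L\bs x-(0,0,\gamma)\tr .
\]
At $\bs x=\bs m$ the left side is zero, by \eqref{system}. At $\bs x=\bs m_n$ it is $H_n(\widehat{\bs\theta}_n-\bs\theta)$, by \eqref{sample}, provided that $\widehat\Theta_n>0$. Subtracting,
\begin{equation}\label{key}
H_n\big(\widehat{\bs\theta}_n-\bs\theta\big)=L(\bs m_n-\bs m).
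\end{equation}
The vectors $\bs Z_j=(Y_j,\,Y_j^2-\mu_2,\,Y_j^3-\mu_3,\,Y_j^4-\mu_4)\tr$ have mean $\bs0$ and covariance matrix $\Sigma$. By \eqref{key} and \eqref{centre}, a.s.\ for all large $n$,
\[
\bs q_n-\bs\omega=
\begin{pmatrix}1&\bs0\tr\\ \bs0&H_n^{-1}L\end{pmatrix}
\begin{pmatrix}1&0&0&0\\-r_{2;n}&1&0&0\\-r_{3;n}&0&1&0\\-r_{4;n}&0&0&1\end{pmatrix}
\overline{\bs Z}_n .
\]
The two matrices converge a.s.\ to $J_\varphi$ and $J_\psi$, so \eqref{clt} gives the limit law.

Finally, \eqref{sol} and the relations $\Theta+u=\mu_2v$ and $4\Theta+u=w$ show that
\[
6\Theta L=\begin{pmatrix}h\Theta-\mu_2w&-\mu_3v&u\\ -\mu_3v&\mu_2v&0\\ w&0&0\end{pmatrix}.
\]
Multiplying on the left by \eqref{adj} gives \eqref{explicit}.
\end{proof}

\begin{rem}\label{jac}
The symbols $J_\varphi$ and $J_\psi$ are those of \cite{A}, where the matrices arise as Jacobians. Although the proof does not need this, $H^{-1}L$ is indeed the Jacobian at $\bs m$ of the map $\bs x\mapsto H(\bs x)^{-1}\bs c(\bs x)$: by the subtraction above, the increment of this map is $H(\bs x)^{-1}L(\bs x-\bs m)$. For comparison with \cite{A}, here are the entries $j^\varphi_{ik}$, $2\le i,k\le4$, of $6\Theta^2J_\varphi$, obtained by expanding \eqref{explicit}.
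\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|l|l}
&\text{continuous case}&\text{added in the discrete case}\\ \hline
j^\varphi_{22}&\mu_4\mu_3^2-8\mu_4\mu_2^3+9\mu_3^2\mu_2^2&\mu_4\mu_2^2-2\mu_3^2\mu_2+\mu_2^4\\
j^\varphi_{23}&-2\mu_4\mu_3\mu_2-6\mu_3\mu_2^3&2\mu_3\mu_2^2\\
j^\varphi_{24}&\mu_3^2\mu_2+4\mu_2^4&-\mu_2^3\\
j^\varphi_{32}&-\mu_4^2\mu_3+6\mu_4\mu_3\mu_2^2-6\mu_3^3\mu_2+3\mu_3\mu_2^4&\mu_3^3-2\mu_3\mu_2^3\\
j^\varphi_{33}&\mu_4^2\mu_2+\mu_4\mu_3^2+2\mu_4\mu_2^3+3\mu_3^2\mu_2^2-3\mu_2^5&-\mu_4\mu_2^2-\mu_3^2\mu_2+\mu_2^4\\
j^\varphi_{34}&-\mu_3^3-4\mu_3\mu_2^3&\mu_3\mu_2^2\\
j^\varphi_{42}&4\mu_4^2\mu_2^2-8\mu_4\mu_3^2\mu_2+4\mu_4\mu_2^4+3\mu_3^4-6\mu_3^2\mu_2^3&-2\mu_4\mu_2^3+3\mu_3^2\mu_2^2\\
j^\varphi_{43}&2\mu_4\mu_3\mu_2^2+6\mu_3\mu_2^4&-2\mu_3\mu_2^3\\
j^\varphi_{44}&-\mu_3^2\mu_2^2-4\mu_2^5&\mu_2^4
\end{array}
\]
\end{rem}

\begin{rem}\label{errata}
All nine continuous entries and five of the discrete ones agree with the arXiv version of \cite{A}. The discrete $j^\varphi_{32}$ is printed there with $-\mu_3\mu_2^3$ in place of $-2\mu_3\mu_2^3$. The discrete $j^\varphi_{42}$, $j^\varphi_{43}$ and $j^\varphi_{44}$ were computed from the expression $(\mu_4\mu_2^2-\mu_3^2\mu_2-\mu_2^3)/(6\Theta)$ for $\gamma$. This expression has lost the coefficients $4$ and $3$, which appear correctly in the statement of Theorem 2.1(a) of that paper.

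The Poisson laws give an independent check. They have $\bs m=(\lambda,\lambda,\lambda+3\lambda^2)\tr$ and $(\delta,\beta,\gamma)=(0,0,\lambda)$. At $\lambda=1$ we have $6\Theta^2=24$, so by Remark \ref{jac} the matrix \eqref{explicit} must send $(1,1,7)\tr$ to $(0,0,24)\tr$. It does, whereas the printed entries give $(0,1,6)\tr$.

The correction changes $\mathbb D$ itself. For the binomial law with parameters $2$ and $1/2$ we have $q(x)=1-x/2$, $\mu_2=\mu_4=1/2$, $\mu_3=0$, $\Theta=1/8$ and $Y^4=Y^2$. Thus $\mathbb D_{44}=\frac14\big[(j^\varphi_{42}+j^\varphi_{44})/(6\Theta^2)\big]^2$. This equals $1$, while the printed entries would make it $0$.
\end{rem}

\end{document}
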